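# When Regularization Fixes the Gauge in Self-Consistent Quantum Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized self-consistent quantum tomography fits a physical set of operations to data and relies on a penalty toward the target to select a gauge. Its estimates are known to approach the true gauge-equivalence class, but not to settle anywhere in it. Here we determine when they do. First, we prove that with the recommended regularization parameter $r_N=c/N$, where $N$ is the data size, the estimates almost surely fail to converge for a qubit with perfect gates and noisy preparation and readout. Second, we find the exact remedy. Gauge fixing and the statistical prediction rate hold together for all devices precisely in the window $\ln\ln N/N\ll r_N\le N^{-1+o(1)}$. Finally, we construct arbitrarily accurate devices whose estimates wander over any prescribed finite simplicial complex, and others whose estimates approach the true class more slowly than any prescribed power of $N$.

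## I. Introduction

Self-consistent tomography estimates a state preparation, a measurement and a set of gates together. The data determine these operations only up to a gauge, so a representative must be chosen before their errors can be reported. Gate-set tomography makes this choice in a separate optimization [2, 3]. Sugiyama, Imori and Tanaka [1] proposed to make it during the fit. Their regularized self-consistent (RSC) estimator minimizes, over physical operations, a squared loss plus $r_N$ times the squared distance to the target.

They proved that the estimates approach the true gauge-equivalence class when $r_N\to0$, and that the predicted probabilities converge at the statistical rate when $r_N\lesssim1/N$. They therefore recommended $r_N=c/N$. The penalty is meant to select the member of the class nearest to the target, but their theorems do not say that it does. This leaves a question: **for which $r_N$ does the regularization actually fix the gauge?**

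The closest earlier results address one side of this question. In nonlinear Tikhonov regularization, a parameter that dominates the squared noise suffices for convergence to minimum-norm solutions [4]. That condition is unnecessary in finite-dimensional linear problems, and $r_N=c/N$ violates it. A threshold at $\ln\ln N$ is familiar from model selection [5]. In quantum tomography, the effect of positivity on fluctuations was analyzed without a gauge in [6]. The gauge that exchanges preparation and readout errors was described in [7, 8], and its effect on reported fidelities in [9]. The recent first-order theory of gauge invariants [10] largely sets complete positivity aside.

We show that the physicality constraints make the Tikhonov condition necessary, already for one qubit. We also show that they leave no polynomial room above it. Table I summarizes the answer, which to our knowledge is new.

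| Regularization parameter | Gauge fixed almost surely | Statistical prediction rate |
|---|---|---|
| $r_N\lesssim\ln\ln N/N$, including $c/N$ | Fails for one qubit | Always |
| $\ln\ln N/N\ll r_N\le N^{-1+o(1)}$ | Always | Always |
| $r_N=N^{-a}$ with $0<a<1$ | Always | Fails for some devices |

*Table I. The three regimes of the RSC estimator.*

Section II fixes the notation and Sec. III states the results. Section IV discusses their use and limits, and Sec. V concludes. The proofs are in the appendices.

## II. Setting and Notation

A set of operations in dimension $d$ is $s=(\rho,\{\Pi_y\},\{\mathcal G_i\})$. Here $\rho$ is Hermitian with unit trace, the Hermitian effects $\Pi_y$ sum to $I$, and the gates preserve Hermiticity and trace. The *margin* of $s$ is the least eigenvalue of $\rho$, the effects, and the Choi matrices $\sum_{j,k}\mathcal G_i(|j\rangle\langle k|)\otimes|j\rangle\langle k|$. The sets of nonnegative margin form the compact convex physical region $\mathcal S$. We write $\mathcal D(X)=\mathrm{Tr}(X)I/d$.

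A gauge transformation is an invertible linear map $\mathcal A$ that preserves Hermiticity and trace. It acts by
$$\mathcal A\cdot s=(\mathcal A\rho,\ \{(\mathcal A^{-1})^\dagger\Pi_y\},\ \{\mathcal A\mathcal G_i\mathcal A^{-1}\}).$$
The maps $X\mapsto VXV^\dagger$ and $X\mapsto VX^TV^\dagger$, with $V$ unitary, preserve $\mathcal S$. We call them *frame changes*.

An *instance* consists of $s^{\rm target},s^{\rm true}\in\mathcal S$ and a finite schedule of gate sequences. As in [1], the true gates are invertible and the schedule is self-consistently informationally complete (SCIC). This means that there are preparation and measurement sequences, called fiducials, whose true states and effects each span the matrix space. The schedule contains every pair of them, both with no gate and with any single gate in between.

Let $p(s)$ list the outcome probabilities of the schedule, and put $p^*=p(s^{\rm true})$. Let $f_N$ list the frequencies in the first $N$ independent rounds of the schedule. The loss of [1] is a squared Euclidean norm, which we write as $|p-f|^2$. The regularization function is
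$$R(s)=\frac12\|\rho-\rho^{\rm target}\|_2^2+\frac1{2n_{\rm o}}\sum_y\|\Pi_y-\Pi_y^{\rm target}\|_2^2+\frac1{2d^2}\sum_i\|\mathcal G_i-\mathcal G_i^{\rm target}\|_2^2 ,$$
where $n_{\rm o}$ is the number of outcomes and $\|\cdot\|_2$ is the Frobenius norm. For $r_N>0$, the RSC estimate is any measurable choice
$$s_N\in\operatorname*{argmin}_{s\in\mathcal S}\ \big\{|p(s)-f_N|^2+r_NR(s)\big\}.$$

The class $[s^{\rm true}]$ consists of the physical gauge transforms of $s^{\rm true}$. Let $R^*$ be the minimum of $R$ on it, and let $\mathcal M$ be the set of minimizers. We say that the estimator *fixes the gauge* if $\operatorname{dist}(s_N,\mathcal M)\to0$. Finally, put
$$\Delta_N=|p(s_N)-p^*|,\qquad \ell_N=\sqrt{\ln\ln N/N}.$$
We write $\lesssim$ for an eventual bound up to a constant, and a.s. for almost surely.

## III. Theoretical Results

### A. Failure of gauge fixing on one qubit

Take the target used in the simulations of [1]. It consists of the state $|0\rangle$, the $Z$ measurement, an idle gate, and $\pi/2$ rotations about $X$ and $Y$. Fix $\kappa\in(1/4,1)$. For $\kappa\le\nu\le1$, let $s(\nu)$ have the ideal gates and
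$$\rho=\tfrac12\big(I+\tfrac\kappa\nu Z\big),\qquad \Pi_\pm=\tfrac12(I\pm\nu Z).$$
These sets are gauge equivalent. Take any one of them as $s^{\rm true}$, with any SCIC schedule, for example the 45 sequences of [1]. Put $\nu_*=\sqrt\kappa$.

**Theorem 1 (Nonconvergence).** *For this instance $\mathcal M=\{s(\nu_*)\}$. The following hold even if $r_N$ depends on the data.*

1. *If $r_N\lesssim\ell_N^2$ a.s., then $s_N$ a.s. has no limit.*
2. *If $r_N=o(\ell_N^2)$ a.s., then the set of limit points of $s_N$ is a.s. the whole arc $\{s(\nu):\nu_*\le\nu\le1\}$.*
3. *If $r_N\le C/N$ for a constant $C$, then $\liminf_N\Pr[s_N\in\mathcal W]>0$ for every neighborhood $\mathcal W$ of every point of the arc. This remains true if the true gates are replaced by channels within $O(N^{-1/2})$ of the ideal ones.*

With $r_N=c/N$, the reported readout error thus moves forever between $0$ and $(1-\sqrt\kappa)/2$.

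The proof is in Appendix B, and its mechanism is as follows. A fluctuation can make the idle gate appear to relax toward a point outside the Bloch ball. A gauge that shrinks all Bloch vectors brings that point inside and so permits a better physical fit. The gain is of order $1/N$, and occasionally of order $\ell_N^2$, while the penalty charges only order $r_N$ for the move.

### B. The admissible window

We begin with the guarantees for a single instance. The first sentence of the next theorem is the classical argument of [4].

**Theorem 2 (Gauge fixing and bias).** *The following hold a.s. for every instance.*

1. *If $r_N\to0$ and $r_N/\ell_N^2\to\infty$, the estimator fixes the gauge. If some point of $\mathcal M$ is a limit of members of $[s^{\rm true}]$ with positive margin, then $r_N\to0$ suffices.*
2. *If $R^*>0$, the instance has a rational exponent $\alpha\in(0,1]$ such that*
$$\Delta_N\lesssim\ell_N\quad\Longleftrightarrow\quad r_N\lesssim\ell_N^{2-\alpha}.$$
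*If $R^*=0$, then $\Delta_N\lesssim\ell_N$ for every $r_N$.*

If $\alpha$ were always $1$, one could regularize as strongly as $N^{-1/2}$. In fact it can be doubly exponentially small in the number of qubits. Call an instance *$\epsilon$-accurate* if the target has a pure state, a rank-one projective measurement and unitary gates, the true preparation and measurement are exact, and every true gate is within $2\epsilon$ of its target in diamond norm.

**Theorem 3 (Small exponents).** *Let $n\ge3$, $m=2^n-4$ and $0<\epsilon<1/2$. There is an $\epsilon$-accurate instance on $n$ qubits with $R^*>0$ and $\alpha\le2^{-m}$. Its class $[s^{\rm true}]$ consists only of frame changes of $s^{\rm true}$, and $\mathcal M=\{s^{\rm true}\}$. Nevertheless, whenever $r_N\le N^{-1+o(1)}$,*
$$\limsup_{N\to\infty}\frac{\operatorname{dist}(s_N,[s^{\rm true}])}{\ell_N^{\,2^{-m}}}>0\quad\text{a.s.}$$

The prediction rate of [1] therefore does not transfer to the estimated operations. On four qubits, their distance to the true class can exceed $N^{-1/8192}$ infinitely often.

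Theorems 1–3 together answer our question.

**Theorem 4 (Exact window).** *Let $r_N$ be deterministic.*

1. *The estimator fixes the gauge in probability and satisfies $\Delta_N=O_P(N^{-1/2})$ for every instance if and only if*
$$Nr_N\to\infty\quad\text{and}\quad r_N\le N^{-1+o(1)}.$$
2. *Suppose that $r_N/\ell_N^2$ has a limit in $[0,\infty]$. The estimator a.s. fixes the gauge and satisfies $\Delta_N\lesssim\ell_N$ for every instance if and only if*
$$Nr_N/\ln\ln N\to\infty\quad\text{and}\quad r_N\le N^{-1+o(1)}.$$

The proofs are in Appendices C and E.

### C. Limit sets below the window

On several qubits, the penalty can fail to exclude any part of the class.

**Theorem 5 (Arbitrary limit sets).** *Let $K$ be a nonempty finite simplicial complex and let $0<\epsilon<1/2$. There is an $\epsilon$-accurate instance whose class, modulo frame changes, is homeomorphic to $K$ and has the following property. If $r_N=o(\ell_N^2)$, then a.s. every point of this quotient is a limit point of $s_N$.*

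For example, the estimates can jump forever among any number of isolated physical descriptions of one device. The proof is in Appendix F.

The construction behind Theorems 3 and 5 makes weakly noisy idle gates impose quadratic inequalities on the gauge. Encoding inequalities in positivity constraints is the strategy of universality theorems such as [11]. The repeated squaring that makes $\alpha$ small comes from error bounds for matrix inequalities [12].

## IV. Discussion

### A. Choice of the regularization parameter

The choice $r_N=c\ln N/N$ lies in the window for every $c>0$. It fixes the gauge, retains the prediction rate and needs no additional optimization. Cross validation of $r_N=c/N$ over a fixed finite list of $c$, as used in [1], remains subject to Theorem 1.

A subsequent optimization over physical gauges does not help, because $s_N$ already minimizes $R$ among its physical gauge transforms. The same failure affects the two-step procedure that first minimizes the loss over $\mathcal S$ and then minimizes $R$ over physical gauges. Indeed, the proofs of Theorem 1, parts 2 and 3, and of Theorem 5 need only this minimality and Eq. (A1) with $r=0$.

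### B. Scope

Our results do not contradict the convergence to the class proved in [1]. By Theorem 2, nonconvergence to $\mathcal M$ is a boundary effect. Part 3 of Theorem 1 shows that the effect persists while the gate errors are comparable to the statistical resolution, which is the situation for very accurate gates.

All statements concern global minimizers, and the constants depend on the instance. The upper edge in Theorem 4 refers to all dimensions at once. We have not determined the smallest possible $\alpha$ in a fixed dimension, even for one qubit.

## V. Conclusion

Under physicality constraints, the data can favor one gauge over another, because different gauges can accommodate different fluctuations. A penalty of order $1/N$ does not overcome this preference, and a polynomially stronger one can bias the predictions. The parameters in between, identified in Theorem 4, make the RSC estimator fix the gauge as intended.

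## Appendix A: Preliminary Lemmas

The first lemma is a local form of linear-inversion gate-set tomography [2]. The sets in it need not be physical.

**Lemma 1.** *Let $s^\circ$ be a gauge transform of $s^{\rm true}$. For $u$ near $s^\circ$ and $p(s)$ near $p^*$, we can write*
$$s=\mathcal A\cdot\tilde s,\qquad\|\tilde s-u\|\le C|p(s)-p(u)|.$$
*If $u\to s^\circ$ and $s\to\mathcal B\cdot s^\circ$, then $\mathcal A\to\mathcal B$.*

**Proof.** Select $d^2$ fiducial states and $d^2$ fiducial effects that form bases for $s^{\rm true}$. For any set $s$, arrange the corresponding states as the columns of $P(s)$ and the effects as the rows of $Q(s)$. The entries of $\Gamma=Q(s)P(s)$ and $\Gamma_i=Q(s)\mathcal G_iP(s)$ are entries of $p(s)$. These matrices are therefore invertible for $p(s)$ near $p^*$.

The map $\mathcal A=P(s)P(u)^{-1}$ is a gauge transformation, since it sends one basis of unit-trace Hermitian matrices to another. It has the stated limit. The set $\tilde s=\mathcal A^{-1}\cdot s$ satisfies $P(\tilde s)=P(u)$, and its gates are $P(u)\Gamma^{-1}\Gamma_iP(u)^{-1}$. Its state is recovered from a column of $P(u)$ by inverting gates. Its effects are recovered in the same way from the probabilities of one measurement fiducial on the selected states. Thus $\tilde s$ is a smooth function of $(u,p(s))$, and it equals $u$ when $p(s)=p(u)$. ∎

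In particular, $[s^{\rm true}]=\{s\in\mathcal S:p(s)=p^*\}$, and this set is compact.

**Lemma 2.** *A.s., $|f_N-p^*|\lesssim\ell_N$. If all entries of $p^*$ are positive, the following also holds a.s. For every $z$ whose entries sum to zero within each gate sequence, there are $\theta>0$ and $N_k\to\infty$ such that*
$$f_{N_k}=p^*+\tau_kz+o(\tau_k),\qquad\tau_k=\theta\ell_{N_k}.$$

**Proof.** We use the vector law of the iterated logarithm [13]. For centered i.i.d. vectors with finite nonsingular covariance, the sums divided by $\sqrt{N\ln\ln N}$ are a.s. bounded, and their limit points form a solid ellipsoid centered at $0$. Applied on the range of the covariance, this gives the first claim. When $p^*$ is positive, that range is the whole space of such $z$. ∎

Let $\hat s$ be a minimizer for data $f$ and parameter $r$. For every $s'\in\mathcal S$,
$$|p(\hat s)-f|^2\le|p(s')-f|^2+r\,[R(s')-R(\hat s)].\tag{A1}$$
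In particular, $R(\hat s)\le R(s')$ whenever $s'$ is a physical gauge transform of $\hat s$. Put $\zeta=|f-p^*|$ and $\Delta=|p(\hat s)-p^*|$. Taking $s'\in\mathcal M$ gives
$$R(\hat s)\le R^*+\zeta^2/r,\qquad\Delta^2\le4\zeta^2+2r\,[R^*-R(\hat s)].\tag{A2}$$
Hence all limit points lie in $[s^{\rm true}]$ when $\zeta,r\to0$.

We also use a result of Wolf and Cirac [14]: a channel whose determinant has modulus one is unitary.

## Appendix B: Proof of Theorem 1

### 1. The class and the arc

A qubit gate acts on Bloch vectors as $w\mapsto Tw+t$. Let $T_i$ be the ideal rotations. Frame changes act as the group $O(3)$.

Let $\mathcal C_q$ be the gauge transformation $w\mapsto qw$. It sends $s(\nu)$ to $s(\nu/q)$ and a gate $(T,t)$ to $(T,qt)$. Since $\mathcal C_{-1}$ is a frame change, convexity shows that $\mathcal C_q$ takes channels to channels for $0<q\le1$.

Suppose that $w\mapsto Bw+w_0$ takes $s^{\rm true}$ to a physical set. The transformed gates have determinant one and are therefore unitary. Hence $w_0$ is fixed by every $BT_iB^{-1}$, and $B^TB$ commutes with every $T_i$. The $T_i$ act irreducibly, so $w_0=0$ and $B$ is a multiple of an orthogonal matrix. The class thus consists of the sets $O\cdot s(\nu)$ with $O\in O(3)$ and $\kappa\le\nu\le1$.

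Comparing terms gives $R(O\cdot s(\nu))\ge R(s(\nu))$, with equality only if $O\cdot s(\nu)=s(\nu)$. Moreover,
$$R(s(\nu))=\tfrac14\big[(\nu+\kappa/\nu-1)^2+1-2\kappa\big].$$
Since $2\sqrt\kappa>1$, this function has its unique minimum at $\nu_*$. Its derivative vanishes there, and it increases strictly on $[\nu_*,1]$. This identifies $\mathcal M$.

Suppose that minimizers $s_k$ converge to $O\cdot s(\nu)$. Apply $O^{-1}$ to them and then, if $\nu<\nu_*$, apply $\mathcal C_{\nu/\nu_*}$. The resulting sets are eventually physical, since in the latter case their effects have positive definite limits. Equation (A1) gives $R(O\cdot s(\nu))\le R(s(\max\{\nu,\nu_*\}))$. Therefore every limit point lies on the arc.

### 2. Response to a fluctuation

Let $u(\nu,\beta,\tau)$ have the state and measurement of $s(\nu)$. Its gates have linear parts $(1-\tau)T_i$. The idle gate has the shift $\tau(\beta/\nu)\hat z$, and the other gates have none. Each gate is thus a mixture of the ideal gate with a reset.

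For small $\tau$, this set is physical if $0\le\beta\le\nu$. Its margin is at least a constant times $\tau$ if $\max\{\beta,\kappa\}<\nu<1$. Different values of $\nu$ are related by $\mathcal C_q$, so
$$p(u(\nu,\beta,\tau))=p^*+\tau z_\beta+O(\tau^2)$$
with $z_\beta$ independent of $\nu$.

**Lemma 3.** *Let $\tau_k\downarrow0$, $f_k=p^*+\tau_kz_\beta+o(\tau_k)$ and $r_k=O(\tau_k^2)$. Let $s_k$ be corresponding minimizers.*

*(a) If $\beta=0$, then $s_k\to s(\nu_*)$.*

*(b) If $\nu_*\le\beta\le1$ and $r_k=o(\tau_k^2)$, then $s_k\to s(\beta)$.*

*(c) There is $\beta>\nu_*$, depending only on the instance, for which $s(\nu_*)$ is not a limit point of $s_k$.*

**Proof.** We drop the index of $\tau$. By (A1), $|p(s_k)-f_k|^2/\tau^2$ is bounded. Consider any subsequence on which it tends to a limit $\Lambda$ and $s_k\to s(\nu)$. We claim that
$$\Lambda=0\quad\Longrightarrow\quad\nu=\max\{\beta,\nu_*\}.\tag{B1}$$

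Assume $\Lambda=0$. Lemma 1 gives $s_k=\mathcal A_k\cdot(u(\nu,\beta,\tau)+o(\tau))$ with $\mathcal A_k\to\mathrm{id}$. Conjugation by $\mathcal A_k$ changes a map $\mathrm{id}+O(\tau)$ by only $o(\tau)$. The idle gate of $s_k$ therefore sends $\hat z$ to a vector with third component $1-\tau+\tau\beta/\nu+o(\tau)$. Positivity forces $\nu\ge\beta$.

Next let $\max\{\beta,\nu_*\}<\nu'<1$. By Lemma 1, $s_k$ has a gauge transform $u(\nu',\beta,\tau)+o(\tau)$, which is eventually physical. Hence $R(s(\nu))\le R(s(\nu'))$, so $\nu\le\nu'$. This proves (B1).

For (a), use (A1) with $s'=u(\nu_*,0,\tau)$. Since $R(s')-R(s_k)$ has a nonpositive limit, $\Lambda=0$. For (b), use $s'=u(\beta,\beta,\tau)$, which again gives $\Lambda=0$. Both parts now follow from (B1).

For (c), put $\xi=\beta-\nu_*$ and suppose that $\nu=\nu_*$. The constants $C$ below depend only on the instance. Equation (B1) gives $\Lambda>0$, while (A1) with $s'=u(\nu_*,\nu_*,\tau)$ gives $\Lambda\le C\xi^2$.

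Write $u=u(\nu_*,\beta,\tau)$. Lemma 1 provides $s_k=\mathcal A_k\cdot\tilde s_k$ with $\|\tilde s_k-u\|\le C\xi\tau$ and $\mathcal A_k\to\mathrm{id}$. As above, the idle gate $\tilde{\mathcal G}$ of $\tilde s_k$ is within $o(\tau)$ of a channel, namely the idle gate of $s_k$. For a small fixed $\eta>0$, define
$$s_k'=\mathcal C_{1-\eta}\cdot\big((1-\eta)\tilde s_k+\eta u\big).$$

We check that $s_k'$ is eventually physical. Its state and effects have positive definite limits. The Choi matrices of its two rotations are bounded below by $\tau(1/2-C\xi)$. Now $\mathcal C_{1-\eta}$ sends $(T,t)$ to $(1-\eta)(T,t)+\eta(T,0)$, so the idle gate of $s_k'$ is
$$(1-\eta)\tilde{\mathcal G}+\eta\big[(1-\tau)\,\mathrm{id}+\tau\mathcal D\big]+O(\eta\xi\tau).$$
Its Choi matrix is bounded below by $\eta\tau(1/2-C\xi)-o(\tau)$. We fix $\xi$ so that $C\xi<1/2$.

Since $p$ is smooth and gauge invariant,
$$p(s_k')-f_k=(1-\eta)(p(s_k)-f_k)+o(\tau).$$
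Also, $R(s_k')-R(s_k)\to R(s(\nu_*/(1-\eta)))-R^*=O(\eta^2)$. Equation (A1) yields $\Lambda\le(1-\eta)^2\Lambda+O(\eta^2)$, which is false for small $\eta$. ∎

### 3. Conclusion of the proof

Every entry of $p^*$ is at least $(1-\kappa)/2$, so Lemma 2 supplies a subsequence for every $\beta$. Lemma 3(a) and (c) prove part 1. Lemma 3(b) and Sec. B.1 prove part 2.

For part 3, let $\mathcal W$ be a neighborhood of a point $s(\beta)$ of the arc. There is $\delta_0>0$ such that the conditions
$$0<\tau<\delta_0,\qquad|f-p^*-\tau z_\beta|<\delta_0\tau,\qquad r<\delta_0\tau^2$$
force every minimizer into $\mathcal W$. Otherwise a sequence of counterexamples would contradict Lemma 3(b).

Take $\tau=\theta/\sqrt N$ with $\theta^2>C/\delta_0$. For large $N$, the conditions reduce to requiring that $\sqrt N(f_N-p^*)$ lie in a fixed open ball. By the central limit theorem, this event has a positive limiting probability. Perturbing the gates by $O(N^{-1/2})$ adds a bounded mean and leaves the limiting covariance unchanged, so the lower limit stays positive. The argument also applies along any subsequence on which $r_N\le C/N$. ∎

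## Appendix C: Proof of Theorem 2

If $\zeta\to0$, $r\to0$ and $\zeta^2/r\to0$, then (A2) places every limit point in $\mathcal M$. With Lemma 2, this proves the first claim of part 1.

For the second claim, let $u\in[s^{\rm true}]$ have positive margin. By Lemma 1, $s_N$ has a gauge transform tending to $u$, and this transform is eventually physical. Hence $\limsup R(s_N)\le R(u)$, and $R(u)$ can be taken arbitrarily close to $R^*$.

For part 2, the case $R^*=0$ is immediate from (A2). Otherwise define
$$\omega(t)=R^*-\min\{R(s):s\in\mathcal S,\ |p(s)-p^*|\le t\}.$$
This function is bounded, nondecreasing and semialgebraic. It tends to zero as $t\downarrow0$, by compactness. Moving from a point of $\mathcal M$ straight toward the target shows that $\omega(t)\ge c't$ for small $t$, with $c'>0$.

A semialgebraic function that is positive for small $t>0$ is asymptotic to a positive multiple of a rational power of $t$ [15]. Thus
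$$\omega(t)=(c+o(1))\,t^\alpha,\qquad c>0,\quad0<\alpha\le1.\tag{C1}$$
By (A2), $\Delta^2\le4\zeta^2+Cr\Delta^\alpha$, and so
$$\Delta\le C\big(\zeta+r^{1/(2-\alpha)}\big).\tag{C2}$$

Conversely, take for $s'$ in (A1) a minimizer defining $\omega(t)$. This gives $r[\omega(t)-\omega(\Delta)]\le(t+\zeta)^2$. If $\zeta,\Delta\le\eta$, choose $t=3^{1/\alpha}\eta$. For small $\eta$, (C1) then shows that
$$\zeta,\Delta\le\eta\quad\Longrightarrow\quad r\le C\eta^{2-\alpha}.\tag{C3}$$
Equations (C2) and (C3), with $\eta$ a multiple of $\ell_N$, prove part 2. ∎

## Appendix D: Devices with Prescribed Physical Gauges

### 1. Construction

Let $d=2^n=m+4$ with $n\ge3$. Label the computational basis by $0,1,\dots,m,\mathsf a,\mathsf b,\mathsf c$, and put $E_j=|j\rangle\langle j|$. Let $K\subset\mathbb R^m$ contain $0$ and be defined by finitely many inequalities
$$g(x)=g_0+\lambda\cdot x+x_j\,(\mu\cdot x)\ge0,\tag{D1}$$
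where $j\in\{1,\dots,m\}$ may depend on $g$. We always include the inequalities $1\pm x_j\ge0$.

Set $\delta=\epsilon/(8d^2)$ and
$$\mathcal A_x(X)=X+\delta\sum_{k=1}^mx_k(X_{kk}-X_{00})(E_{\mathsf a}-E_{\mathsf b}).$$
Then $\mathcal A_x\mathcal A_{x'}=\mathcal A_{x+x'}$. With $e_k$ the standard basis vectors, $\mathcal A_x$ acts on diagonals by
$$B_x=I+\delta(e_{\mathsf a}-e_{\mathsf b})\sum_kx_k(e_k-e_0)^T.$$

To each $g$ of the form (D1), associate
$$T=\tfrac1d\mathbf 1\mathbf 1^T+\tfrac1d(e_{\mathsf c}-e_{\mathsf a})e_j^T+\gamma Y,\qquad Y=\big[g_0(e_{\mathsf a}-e_{\mathsf c})+\delta^{-1}\hat\lambda\big]e_j^T-\delta^{-2}\hat\mu\,e_{\mathsf a}^T.$$
Here $\hat\lambda=\sum_k\lambda_k(e_k-e_{\mathsf c})$, and $\hat\mu$ is defined likewise. The columns of $T$ sum to one.

Put $T(x)=B_xTB_{-x}$. Conjugation by $B_x$ fixes the first two terms of $T$. Their sum vanishes at position $(\mathsf a,j)$ and is at least $1/d$ elsewhere. Furthermore,
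$$YB_{-x}e_j=g_0(e_{\mathsf a}-e_{\mathsf c})+\delta^{-1}(\hat\lambda+x_j\hat\mu).$$
Multiplying by $e_{\mathsf a}^TB_x$ gives
$$T(x)_{\mathsf aj}=\gamma\,g(x).\tag{D2}$$
Choose $0<\gamma\le1$ so small that all other entries of $T(x)$ are positive for $x\in[-1,1]^m$. Define $\Phi_T(X)=\sum_{k,l}T_{kl}X_{ll}E_k$, so that $\mathcal A_x\Phi_T\mathcal A_x^{-1}=\Phi_{T(x)}$.

Let $\mathcal H$ be conjugation by the $n$-qubit Hadamard gate, and put $h_y=\mathcal H(E_y)$, with $h_0$ the uniform superposition. Let $\mathcal U$ be conjugation by $U=\operatorname{diag}(u_j)$, where the phases $u_j$ are multiplicatively independent. The target has the state $h_0$, the measurement $\{h_y\}$, the gates $\mathcal U$ and $\mathcal H$, and several idle gates.

In $s^{\rm true}$, the state, the measurement and $\mathcal U$ are exact. The Hadamard gate is $\mathcal H_\epsilon=(1-\epsilon)\mathcal H+\epsilon\mathcal D$. The idle gates are $(1-\epsilon)\,\mathrm{id}+\epsilon\Phi$, with one gate for each of the following channels $\Phi$:

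- The map $\Phi_T$ for each inequality defining $K$.
- The reset $X\mapsto\mathrm{Tr}(X)\sigma$, for each state $\sigma$ proportional to
$$h_y,\qquad\psi_{jk}\ \ (j\ne k\text{ in }\{\mathsf a,\mathsf b,\mathsf c\}),\qquad\psi_{j\mathsf c}+E_{\mathsf a}+E_{\mathsf b}\ \ (0\le j\le m),$$
where $\psi_{jk}=(|j\rangle+|k\rangle)(\langle j|+\langle k|)$.

All true gates are invertible, because $\epsilon<1/2$.

By a Vandermonde argument, the states $\mathcal U^kh_0$ with $0\le k<d^2$ span the matrices with constant diagonal, including every $h_y$. Together with their images under $\mathcal H_\epsilon$, they span all matrices. We therefore take $\mathcal U^k$ and $\mathcal H_\epsilon\mathcal U^k$ as preparation fiducials.

By the dual argument, $\mathcal U^k\mathcal H_\epsilon$ and $\mathcal U^k\mathcal H_\epsilon^2$ serve as measurement fiducials. Every entry of $p^*$ is then at least $\epsilon/d$. This defines an $\epsilon$-accurate instance.

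### 2. The physical gauges

**Lemma 4.** *The set $\mathcal A\cdot s^{\rm true}$ is physical if and only if $\mathcal A=\mathcal V\mathcal A_x$ for a frame change $\mathcal V$ and some $x\in K$. For every $x\in[-1,1]^m$, the margin of $\mathcal A_x\cdot s^{\rm true}$ is at least $\min\{0,\min_gg(x)\}$.*

**Proof.** We start with the margin bound. The map $\mathcal A_x$ fixes the state, the effects and $\mathcal U$. It keeps all reset states positive, because $\delta m\le1$.

Since $\|\mathcal A_x-\mathrm{id}\|_2\le2\delta d$, we have
$$\|\mathcal A_x\mathcal H\mathcal A_x^{-1}-\mathcal H\|_2\le8\delta d=\epsilon/d.$$
Passing to Choi matrices preserves this norm, and $\epsilon\mathcal D$ has Choi matrix $\epsilon I/d$. The transformed Hadamard gate is therefore a channel. Finally, the Choi matrix of $\Phi_{T(x)}$ is diagonal, with entries $T(x)_{kl}$. This proves the margin bound and the "if" direction.

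Now suppose that $\mathcal A\cdot s^{\rm true}$ is physical.

*Step 1: the exact gate.* The channel $\mathcal A\mathcal U\mathcal A^{-1}$ is unitary by [14], and it has the spectrum of $\mathcal U$. Normalize one eigenvalue of its unitary to $1$. The other eigenvalues are then $d-1$ distinct ratios $u_k/u_l$ with $k\ne l$.

The quotient of any two of them must again be such a ratio. By independence, any two of the pairs $(k,l)$ share their first index or their second. Consequently all pairs share the same first index, or all share the same second. The unitary thus has the spectrum of $U$ or $\bar U$, up to a phase.

After a frame change, $\mathcal A$ commutes with $\mathcal U$. It then preserves the diagonal matrices and multiplies each off-diagonal matrix unit by a scalar.

*Step 2: the measurement.* A transformed reset gate has Choi matrix $\epsilon\,\mathcal A\sigma\otimes I$ plus a matrix of rank one. A negative eigenvalue of $\mathcal A\sigma$ would give the first term at least $d$ negative eigenvalues, which rank one cannot remove. Hence $\mathcal A\sigma\succeq0$ for every listed $\sigma$.

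The $d$ states $\mathcal Ah_y$ are perfectly distinguished by the transformed measurement. They are therefore orthogonal pure states, and $\mathcal AI=I$. The pure state $\mathcal Ah_0$ then has constant diagonal, so a diagonal frame change makes it equal to $h_0$.

Now $\mathcal A$ fixes all off-diagonal matrix units. It acts on diagonals as $I+W$, where $W$ is real and has zero row and column sums.

*Step 3: the remaining resets.* If $\psi_{jk}+\operatorname{diag}(w)$ is positive on the span of $|j\rangle$ and $|k\rangle$, then $w_j+w_k\ge0$. Equality forces $w_j=w_k=0$, as the determinant shows.

Apply this to $\sigma\propto\psi_{jk}$ with $w=W(e_j+e_k)$. The other entries of $w$ are nonnegative and all entries sum to zero, so $w=0$. The three pairs give $We_{\mathsf a}=We_{\mathsf b}=We_{\mathsf c}=0$.

The states of the third kind give, for $j,l\in\{0,\dots,m\}$,
$$W_{lj}\ge0\quad(l\ne j),\qquad W_{jj}+W_{\mathsf cj}\ge0.$$
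The sum of all these left-hand sides is zero, because the rows of $W$ sum to zero. All are therefore equalities, and $W_{jj}=W_{\mathsf cj}=0$. Each column of $W$ is thus a multiple of $e_{\mathsf a}-e_{\mathsf b}$. Since $W\mathbf 1=0$, this means that $\mathcal A=\mathcal A_x$ for some $x\in\mathbb R^m$.

*Step 4: the inequalities.* By (D2), the transformed gate associated with $g$ sends $E_j$ to a matrix with $(\mathsf a,\mathsf a)$ entry $\epsilon\gamma g(x)$. Positivity gives $g(x)\ge0$ for every $g$, so $x\in K$. ∎

A gauge transformation is determined by its values on the fiducial states. Moreover, the unipotent map $\mathcal A_{x-x'}$ is a frame change only if $x=x'$. Hence $x\mapsto\mathcal A_x\cdot s^{\rm true}$ induces a continuous bijection from $K$ onto the class modulo frame changes. By compactness, it is a homeomorphism.

## Appendix E: Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Apply Appendix D to the inequalities
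$$1\pm x_j\ge0,\qquad x_{j+1}-x_j^2\ge0\ \ (j<m),\qquad-x_m^2\ge0.$$
Then $K=\{0\}$, so the class consists of frame changes.

A frame change leaves the idle terms of $R$ unchanged. The terms of the exact operations vanish at $s^{\rm true}$. The Hadamard term is a constant minus a positive multiple of $\langle\mathcal V\mathcal H\mathcal V^{-1},\mathcal H\rangle$, so it is least exactly when $\mathcal V$ commutes with $\mathcal H$. A minimizing frame change thus fixes $h_0$, $\mathcal U$ and $\mathcal H_\epsilon$, and hence all fiducial states. Therefore $\mathcal M=\{s^{\rm true}\}$, and $R^*>0$.

On the curve $x(t)=(t,t^2,t^4,\dots,t^{2^{m-1}})$ with $|t|\le1$, only the last inequality fails, and it fails by $t^{2^m}$.

We may assume that $R(\mathcal A_{x(t)}\cdot s^{\rm true})$ has nonzero derivative at $t=0$. If it does not, add one more idle gate that resets with probability $\epsilon$ to a diagonal state $\sigma\succeq I/(2d)$ with $\sigma_{11}\ne\sigma_{00}$ and $\sigma_{\mathsf{aa}}\ne\sigma_{\mathsf{bb}}$. Lemma 4 and the previous paragraph remain valid. The new term of $R$ is a constant plus a positive multiple of $\|\mathcal A_{x(t)}\sigma\|_2^2$, whose derivative at zero is
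$$2\delta(\sigma_{11}-\sigma_{00})(\sigma_{\mathsf{aa}}-\sigma_{\mathsf{bb}})\ne0.$$

Let $s^{\rm mix}$ have state $I/d$, effects $I/d$, and all gates equal to $\mathcal D$. It has margin $1/d$ and is fixed by every $\mathcal A_x$. Put
$$u_\tau=(1-\tau)s^{\rm true}+\tau s^{\rm mix}.$$
Choose $t$ with $t^{2^m}=\tau/(2d)$ and with the sign that decreases $R$. By Lemma 4, $\mathcal A_{x(t)}\cdot u_\tau$ has margin at least $\tau/(2d)$. For small $\tau$ and some $c>0$, it also satisfies
$$|p(\mathcal A_{x(t)}\cdot u_\tau)-p^*|=O(\tau),\qquad R(\mathcal A_{x(t)}\cdot u_\tau)\le R^*-c\,\tau^{2^{-m}}.\tag{E1}$$
Comparison with (C1) gives $\alpha\le2^{-m}$.

Now let $r_N\le N^{-1+o(1)}$. By Lemma 2, there is a.s. a subsequence on which $f_N=p(u_\tau)+o(\tau)$, with $\tau=\theta\ell_N$. Theorem 2 gives $\Delta_N=O(\tau)$. Using $s'=u_\tau$ in (A1), we obtain
$$|p(s_N)-f_N|^2\le o(\tau^2)+r_N\,[O(\tau)+\omega(\Delta_N)]=o(\tau^2).$$

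By Lemma 1, $s_N$ has a gauge transform $u_\tau+o(\tau)$. Its image under $\mathcal A_{x(t)}$ is eventually physical, by the margin bound. Equations (A1) and (E1) therefore give $R(s_N)\le R^*-(c/2)\tau^{2^{-m}}$. Since $R$ is Lipschitz on $\mathcal S$ and is at least $R^*$ on the class, the distance bound follows. ∎

**Proof of Theorem 4.** Sufficiency in part 2 is Theorem 2. For part 1, use $\zeta=O_P(N^{-1/2})$ in (A2) and (C2).

The lower conditions are necessary by Theorem 1. For part 1, apply its third statement along a subsequence on which $Nr_N$ is bounded. For part 2, apply its first statement.

For the upper condition, take the instance of Theorem 3. Either prediction bound, combined with (C3), gives $r_N\lesssim\ell_N^{2-\alpha}$, where $\alpha\le2^{-m}$. In part 1 this uses that $r_N$ is deterministic and that, for a suitable constant $C$, the event $\zeta,\Delta\le CN^{-1/2}$ has positive probability for all large $N$. Since $m$ is arbitrarily large, $r_N\le N^{-1+o(1)}$. ∎

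## Appendix F: Proof of Theorem 5

After barycentric subdivision, a set of vertices spans a simplex exactly when its members are pairwise adjacent. The complex is then realized by
$$x\ge0,\qquad\sum_jx_j=1,\qquad-x_jx_k\ge0\quad\text{for distinct nonadjacent }j,k.$$
Add coordinates constrained to zero until $m=2^n-4$ for some $n\ge3$, and translate one point to the origin. The resulting set $K\subset[-1,1]^m$ has the form (D1).

Take the instance of Appendix D and add $2m$ exact idle gates. They do not affect Lemma 4, so the class modulo frame changes is homeomorphic to $K$.

Fix $x^\circ\in K$. Assign to the extra gates the $2m$ functions $g(x)=\pm(x_j-x_j^\circ)$ and their matrices $T$. Let $u_\tau$ be $s^{\rm true}$ with these gates replaced by $(1-\tau)\,\mathrm{id}+\tau\Phi_T$. By (D2), $\mathcal A_{x^\circ}\cdot u_\tau$ is physical.

Lemma 2 gives a.s., for all $x^\circ$ at once, a subsequence on which $f_N=p(u_\tau)+o(\tau)$ with $\tau=\theta\ell_N$. Since $r_N=o(\tau^2)$, comparison with $\mathcal A_{x^\circ}\cdot u_\tau$ in (A1) yields $p(s_N)=p(u_\tau)+o(\tau)$.

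Pass to a further subsequence on which $s_N\to\mathcal V\mathcal A_x\cdot s^{\rm true}$. By Lemma 1, the extra gates of the physical set $\mathcal V^{-1}\cdot s_N$ are
$$\mathrm{id}+\tau\big(\Phi_{T(x)}-\mathrm{id}\big)+o(\tau).$$
Their positivity and (D2) force $\pm(x_j-x_j^\circ)\ge0$ for every $j$. Hence $x=x^\circ$, and every point of $K$ is a limit point. ∎
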